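# Critical exponents in sampling from Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs sampler of a Restricted Boltzmann Machine with finitely many types of nodes is a noisy version of a deterministic dynamic system. We ask what this system says about the mixing time at a critical point, where it converges to a unique fixed point at only a polynomial rate. We prove that the system needs order $\epsilon^{-\kappa}$ steps to reach accuracy $\epsilon$, while the sampler on order $n$ nodes mixes in $n^\alpha$ steps up to logarithmic factors. The pairs $(\kappa,\alpha)$ that occur are exactly $(2,1/2)$ and the rational pairs with $\kappa\ge4$ and $\alpha\ge\kappa/(\kappa+2)$. Thus no exponent lies strictly between $1/2$ and $2/3$, and every rational exponent from $2/3$ upward occurs. When the weights have one sign, $\kappa$ determines $\alpha$. With mixed signs, entropic bottlenecks make $\alpha$ arbitrarily large while $\kappa$ stays fixed.

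## 1 Introduction

A Restricted Boltzmann Machine (RBM) is a distribution on two layers of binary nodes in which only nodes of different layers interact. It is usually trained with a Gibbs sampler that refreshes the layers in turn, so the quality of training depends on how quickly this sampler mixes [9].

Tosh [18] proved logarithmic mixing for small weights. Feng, Guo and Yang [7] proved polylogarithmic mixing for a class of positively weighted machines. Kwon, Qin, Wang and Wei [11] studied the machine with $n$ nodes per layer, zero biases and all weights equal to $c/n$. They found that mixing is logarithmic, polynomial or exponential according to whether the fixed point of an associated dynamic system is attracting, neutral or repelling. In the neutral case $c=c_\star\approx-5.87$, they placed the exponent between $1/4$ and $5$.

This suggests two questions about machines with several types of nodes. Does the convergence rate of the dynamic system determine the critical mixing exponent? Which exponents are possible at all? We answer both whenever the dynamic system has a unique fixed point.

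Critical exponents are known for particular mean-field models. Measured in sweeps, the exponent is $1/2$ for the Curie–Weiss model [12] and $1/3$ at the spinodal point of the Potts model [4]; see also [17]. For continuous densities $e^{-nF}$, Holley, Kusuoka and Stroock [10] determine the spectral gap up to polynomial factors. Sharper results assume a Polyak–Łojasiewicz inequality [3, 8], a normal form that is a sum of powers [5], or degenerate convexity [15]. We allow an arbitrary degeneracy at the fixed point.

The proof has three main ingredients.

- We show that the Poincaré constant of $e^{-nF}$ follows a rational power law when $F$ is analytic and its minimum is its only critical point. Valette's Lipschitz geometry [19, 20] reduces the problem to a small resistor network. Rationality follows because good paths in this network can be assembled from boundedly many pieces.
- We construct free energies whose sublevel sets resemble the two nappes of a light cone. The dynamic system slides to the apex, but the sampler must pass from one nappe to the other through a narrow neck.
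- We realize these free energies by RBMs without creating additional fixed points.

### 1.1 RBMs and their Gibbs sampler

An RBM gives the binary vectors $(\mathsf v,\mathsf h)$ a probability proportional to $\exp(\mathsf a\cdot\mathsf v+\mathsf b\cdot\mathsf h+\mathsf v^\top\mathsf W\mathsf h)$. Given either layer, the nodes of the other are independent Bernoulli variables. Their means are obtained by applying $\sigma(s)=e^s/(1+e^s)$ to $\mathsf a+\mathsf W\mathsf h$ or to $\mathsf b+\mathsf W^\top\mathsf v$. One step of the Gibbs sampler resamples each layer once.

### 1.2 Setup

A *block RBM* is specified by proportions $p\in(0,\infty)^d$ and $q\in(0,\infty)^{d'}$, biases $a\in\mathbb R^d$ and $b\in\mathbb R^{d'}$, and a real $d\times d'$ matrix $W$. At size $n$ it has $\lceil np_i\rceil$ visible nodes of type $i$ with bias $a_i$, and $\lceil nq_j\rceil$ hidden nodes of type $j$ with bias $b_j$. Nodes of types $i$ and $j$ are joined with weight $W_{ij}/n$.

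Let $nX_i$ and $nY_j$ count the active nodes of each type. The sampler induces a Markov chain $X\to Y\to X'$. Let $\tau_n$ be the first time at which this chain is within total variation distance $1/4$ of stationarity from every start. By the de-initializing argument of [16], used in the same way in [11], $\tau_n$ differs from the mixing time of the full sampler by at most two.

Replacing each binomial update by its limiting mean gives the dynamic system
$$m(x)=p\odot\sigma\big(a+W[q\odot\sigma(b+W^\top x)]\big),\qquad x\in\mathcal X=\prod_i[0,p_i],$$
where $\odot$ is the entrywise product. The model of [11] has $d=d'=1$, $p=q=1$, $a=b=0$ and $W=c$, and $m$ is the second iterate of the map used there.

We assume throughout that **$m$ has a unique fixed point $x^*$**. We call the machine *critical* if $1$ is an eigenvalue of the Jacobian $m'(x^*)$. Put
$$\hat\tau(\epsilon)=\min\{t:\ |m^s(x)-x^*|<\epsilon\text{ for all }s\ge t\text{ and }x\in\mathcal X\}.$$

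The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$ and $\epsilon$, and $C$ denotes such a constant. The symbols $\lessapprox$ and $\approx$ also hide fixed powers of $\log n$ or $\log(1/\epsilon)$. We take $n$ large and $\epsilon$ small.

### 1.3 Main results

**Theorem 1.** *For block RBMs whose dynamic system has a unique fixed point, the following hold.*

1. *If the machine is not critical, then $\tau_n=O(\log n)$.*
2. *If it is critical, then there are rational numbers $\kappa,\alpha$ with $\hat\tau(\epsilon)\asymp\epsilon^{-\kappa}$ and $\tau_n\approx n^\alpha$. They satisfy*
$$(\kappa,\alpha)=(2,\tfrac12),\qquad\text{or}\qquad\kappa\ge4\ \text{ and }\ \alpha\ge\frac{\kappa}{\kappa+2}.\tag{1}$$
3. *Every rational pair satisfying (1) is attained by a critical machine.*
4. *If the machine is critical and the entries of $W$ are all nonnegative or all nonpositive, then $\kappa$ is an even integer and $\alpha=\kappa/(\kappa+2)$.*

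In particular, the set of critical mixing exponents is
$$\{1/2\}\cup\big(\mathbb Q\cap[2/3,\infty)\big),$$
and all of them except $1/2$ already occur with $\kappa=4$.

Section 2 reduces the theorem to statements about a free energy. Section 3 proves that the exponent exists and is rational. Section 4 proves parts 1, 2 and 4, and Section 5 proves part 3.

## 2 General Strategies for Proving the Main Result

### 2.1 The dynamic system and its free energy

Let $I(s)=s\log s+(1-s)\log(1-s)$, and put
$$E(x)=\sum_ip_iI(x_i/p_i),\qquad S(x)=a\cdot x+\sum_jq_j\log\big(1+e^{(b+W^\top x)_j}\big).$$
The *free energy* is $F=E-S$, shifted so that $F(x^*)=0$. Here $E$ is strongly convex, $S$ is convex, and
$$\nabla E(m(x))=\nabla S(x).\tag{2}$$
Fix a closed box $D$ in the interior of $\mathcal X$ whose own interior contains $\{p\odot\sigma(a+Wy):0\le y_j\le q_j+1\}$.

We call a function $F$ *admissible* on a box $D$ if it has the following two properties.

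- It is analytic near $D$, vanishes at one interior point $x^*$, and is positive elsewhere on $D$.
- Some smooth vector field $w_0$, nowhere pointing inward on $\partial D$, satisfies $w_0\cdot\nabla F>0$ on $D\setminus\{x^*\}$.

When discussing admissible functions we translate $x^*$ to $0$.

"Definable" will mean globally subanalytic, and we use the following standard facts [6]. Semialgebraic functions and analytic functions on closed boxes are definable, as is anything obtained from them by first-order formulas. In a definable family of sets, the connected components are bounded in number and form a definable family. In a definable family of functions of one variable, the number of intervals of monotonicity is bounded. A positive definable function of one variable is comparable to a rational power near $0$ and near $\infty$.

In particular, an admissible $F$ has a rational *growth order* $L\ge2$, defined by $\min_{|x|=r}F(x)\asymp r^L$ as $r\to0$. The next result is proved in Appendix A.

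**Proposition 2.** *The free energy is admissible on $D$. The eigenvalues of $m'(x^*)$ lie in $[0,1]$, and the kernel of $\nabla^2F(x^*)$ is the eigenspace for $1$. Hence the machine is critical if and only if $L>2$. In that case $\hat\tau(\epsilon)\asymp\epsilon^{-(L-2)}$.*

### 2.2 Techniques for bounding the mixing time

For admissible $F$, let $\mu_n(dx)=Z_n^{-1}e^{-nF(x)}dx$ be the Gibbs probability measure on $D$. Let $P_n$ and $\Lambda_n$ be the best constants in
$$\operatorname{Var}_{\mu_n}f\le P_n\int|\nabla f|^2d\mu_n,\qquad\operatorname{Ent}_{\mu_n}f^2\le\Lambda_n\int|\nabla f|^2d\mu_n$$
for Lipschitz $f$. Always $P_n\le\Lambda_n/2$.

The next two lemmas are proved in Appendix B. The first is a two-scale argument in the spirit of [2]. The second is a variant of the Lyapunov function method [1, 3].

**Lemma 3.** *If $F$ is the free energy and $\Lambda_n$ grows at most polynomially, then*
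$$nP_n\lesssim\tau_n\lesssim(1+n\Lambda_n)\log n.$$

Call $\Pi(\epsilon)$ a *sublevel bound* for $F$ if, for some constant $C$, all small $\epsilon$ and all Lipschitz $f$,
$$\inf_{\gamma\in\mathbb R}\int_{F\le\epsilon}(f-\gamma)^2dx\le\Pi(\epsilon)\int_{F\le C\epsilon}|\nabla f|^2dx.$$

**Lemma 4.** *Let $F$ be admissible with growth order $L$.*

- *(a) $P_n\gtrsim n^{-2/L}/\log^2n$.*
- *(b) $\Lambda_n\lesssim n^{-2/L}+P_n\log n$. The logarithm can be omitted if $L=2$.*
- *(c) There is a constant $C_0$ such that $P_n\lesssim n^{-2/L}+\Pi(C_0/n)$ for any sublevel bound $\Pi$.*

The main analytic step is the following.

**Proposition 5.** *Every admissible $F$ has a rational exponent $\beta(F)\ge-2/L$ such that $P_n\approx n^{\beta(F)}$. If $F$ and $G$ are admissible on $D$ and $F\asymp G$, then $\beta(F)=\beta(G)$.*

Together these results show that a critical machine has rational exponents
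$$\kappa=L-2,\qquad\alpha=1+\beta(F)\ge1-\frac2L=\frac\kappa{\kappa+2}.\tag{3}$$

## 3 Existence of a Rational Exponent

This section proves Proposition 5.

### 3.1 Logarithmic coordinates

For $0<\epsilon<1/2$ let $\omega(s)=\epsilon+\operatorname{dist}(s,\mathbb Z)$. On a box $T=\prod_i[0,k_i]$ with integer sides, we use both the ordinary coordinates $v$ and the coordinates $u_i=\int_0^{v_i}ds/\omega(s)$. In the latter, the sides of $T$ have length $O(\log(1/\epsilon))$.

A positive function on $T$ is *slowly varying* if its values at any two points with $|u-u'|_\infty\le1$ are comparable, uniformly in $\epsilon$. The following lemma is proved in Appendix B.

**Lemma 6.** *Let $\mathcal G$ be a finite family of nonnegative definable Lipschitz functions on $\mathbb R^d$, and let $B\subset\mathbb R^d$ be bounded. There is a box $T$ and, for each $\epsilon$, a bi-Lipschitz embedding $\Phi:T\to\mathbb R^d$ and functions $r_1,\dots,r_d:T\to[\epsilon^2,C]$, all definable jointly in $(\epsilon,v)$, with the following properties. The sets $\Phi(T)$ are uniformly bounded and contain $B$, and uniformly in $\epsilon$:*

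- *(a) $|\partial_u\Phi\,\dot u|^2\asymp\sum_ir_i^2\dot u_i^2$ for all $\dot u\in\mathbb R^d$, almost everywhere on $T$;*
- *(b) the $r_i$ and the functions $\epsilon+g\circ\Phi$, $g\in\mathcal G$, are slowly varying;*
- *(c) $|r_i(v)-r_i(v')|\lesssim|\Phi(v)-\Phi(v')|$ whenever $v_i=v_i'$.*

Extend $F$ to $\mathbb R^d$ by composing it with the projection onto $D$. Apply the lemma with $\mathcal G=\{F\}$ and $B=D$, and write
$$\tilde F=F\circ\Phi,\qquad V=r_1\cdots r_d,\qquad R_i=r_i^2/V.$$
By (a),
$$dx\asymp V\,du,\qquad|\nabla f|^2dx\asymp\sum_iR_i^{-1}(\partial_{u_i}f)^2du.\tag{4}$$
Thus $V$ acts as a mass and $R_i$ as a resistance in direction $i$.

Place on $T$ a grid whose mesh in the $u$ coordinates lies between $1/2$ and $1$. It has $N_0\lessapprox1$ vertices. Let $[v]$ be the vertex nearest to $v$, with ties broken coordinatewise. Let $Q_v$ be the cell of points with the same nearest vertex as $v$.

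We will use the bound
$$r_i(v)\lesssim\epsilon^{1/L}\quad\text{whenever }\tilde F(v)\le\epsilon.\tag{5}$$
Indeed, $\Phi$ maps a generic segment crossing $Q_v$ in direction $i$ to a curve of length $\asymp r_i(v)$. This curve lies in $\{F\le C\epsilon\}$, a set of diameter $O(\epsilon^{1/L})$, and its coordinates have boundedly many intervals of monotonicity.

### 3.2 Paths with boundedly many pieces

For $t\ge\epsilon$, $\theta>0$ and $J\subset\{1,\dots,d\}$, put
$$A_J(t,\theta)=\{v\in T:\ \tilde F(v)\le t,\ R_i(v)\le\theta\text{ for all }i\in J\}.$$
A *$J$-plane* is obtained by fixing the coordinates outside $J$. A *$(t,\theta)$-link* is a connected component of the intersection of some $A_J(t,\theta)$ with a $J$-plane. A *chain* is a finite sequence of links in which consecutive links meet. A grid edge in direction $i$ is *$(t,\theta)$-open* if it lies in $A_{\{i\}}(t,\theta)$.

**Lemma 7.** *There are a constant $N$ and a number $1\le M\lessapprox1$ such that:*

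- *(a) if a chain of $(t,\theta)$-links joins $v$ to $v'$, then a path of $(Ct,C\theta)$-open edges joins $[v]$ to $[v']$;*
- *(b) two vertices joined by a path of $(t,\theta)$-open edges are joined by a chain of at most $N$ $(t,M^2\theta)$-links.*

*Proof.* (a) Follow a path inside a link and record the nearest vertices. Successive vertices agree outside $J$, so they can be joined by edges in the directions of $J$ within bounded $u$-distance of the link. These edges are $(Ct,C\theta)$-open by slow variation.

(b) We treat self-avoiding paths in a $J$-plane by induction on $|J|$. The case $J=\emptyset$ is trivial.

The intersection of $A_J(t,M^2\theta)$ with the plane has at most $k_0$ components, where $k_0$ is a constant. Whenever the path reaches a vertex in one of them, jump to its last vertex in that component. This uses at most $k_0$ links. There remain at most $2k_0$ single edges, each contained in a link, and at most $k_0+1$ subpaths with no vertex in $A_J(t,M^2\theta)$. By induction, it suffices to show that each such subpath omits some direction in $J$.

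Let $\bar r=r_i(\bar v)$ be the largest value of any $r_j$, $j\in J$, at any vertex of the subpath. If $v$ is an endpoint of an edge of the subpath in direction $j$, then
$$r_j(v)\le\sqrt{\theta V(v)}<\bar r/M.$$
The first inequality holds because the edge is open, and the second because $v\notin A_J(t,M^2\theta)$. Hence the image of the subpath under $\Phi$ has length $O(N_0\bar r/M)$.

Suppose the subpath uses direction $i$. Walk along it from $\bar v$ until first reaching an endpoint $v$ of an edge in that direction. Then $v_i=\bar v_i$, so Lemma 6(c) gives
$$\bar r\le r_i(v)+CN_0\bar r/M\le(1+CN_0)\bar r/M.$$
This is false for $M=2+CN_0$. ∎

### 3.3 A formula for the Poincaré constant

For small $t$, the set $\{F\le t\}$ lies in the interior of $D$. It is connected, since each component contains a critical point of $F$.

For $v,v'\in\{\tilde F\le t\}$, let $\Theta_t(v,v')$ be the infimum of those $\theta$ for which a chain of at most $N+2$ $(t,\theta)$-links joins $v$ to $v'$. By connectedness, $\Theta_t\le\max_i\sup R_i\le\epsilon^{-C}$. For $\lambda\ge1$ with $\lambda\epsilon$ small, define
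$$\Psi(\epsilon,\lambda)=\epsilon^{2/L}+\sup_{\tilde F(v),\tilde F(v')\le\epsilon}\min\{V(v),V(v')\}\,\Theta_{\lambda\epsilon}(v,v').$$
Because the number of links is bounded, $\Psi$ is definable.

**Lemma 8.** *For each fixed $\lambda$, $F$ has a sublevel bound $\Pi(\epsilon)\lessapprox\Psi(\epsilon,\lambda)$. Conversely, $P_n\gtrapprox\Psi(1/n,\log^2n)$.*

*Proof.* Let $\mathcal E=\int_{F\le C\lambda\epsilon}|\nabla f|^2dx$ with $C$ large, and let $f_Q$ be the $du$-average of $f\circ\Phi$ over a cell $Q$. Cells $Q,Q'$ that are adjacent in direction $i$ have the same cross-section, so
$$(f_Q-f_{Q'})^2\lesssim\int_{Q\cup Q'}(\partial_{u_i}f)^2du.$$
Choose $v_0\in\{\tilde F\le\epsilon\}$ at which $V$ is at least half of its supremum over that set. For any $v$ in the set, Lemma 7(a) gives a path from $[v]$ to $[v_0]$, which we may take to have at most $N_0$ edges. Summing along it and using (4) gives
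$$V(v)(f_{Q_v}-f_{Q_{v_0}})^2\lessapprox V(v)\,\Theta_{\lambda\epsilon}(v,v_0)\,\mathcal E\le2\Psi(\epsilon,\lambda)\mathcal E.$$
The Poincaré inequality on a cell, with (4) and (5), gives $\int_{\Phi(Q_v)}(f-f_{Q_v})^2dx\lesssim\epsilon^{2/L}\mathcal E$. Summing over at most $N_0$ cells proves the first claim.

For the second, set $\epsilon=1/n$ and $t=\epsilon\log^2n$. Take $v,v'\in\{\tilde F\le\epsilon\}$ and put
$$V_0=\min\{V(v),V(v')\},\qquad\theta=\Theta_t(v,v')/(2M^2).$$
By Lemma 4(a), it suffices to prove $P_n\gtrapprox V_0\theta$ when $V_0\theta\ge C\epsilon^{2/L}$ with $C$ large.

In that case (5) and slow variation show that the grid boxes around $[v]$ lie in a single $(t,\theta)$-link with $J=\{1,\dots,d\}$. The same holds around $[v']$. No $(t,\theta)$-open path joins $[v]$ to $[v']$, since Lemma 7(b) would otherwise give $\Theta_t(v,v')\le M^2\theta$.

Let $f$ be the multilinear interpolation, in $u$, of the indicator of the open cluster of $[v]$. View it as a function on $D$ through $\Phi$. It equals $1$ on $\Phi(Q_v)$ and $0$ on $\Phi(Q_{v'})$, so $Z_n\operatorname{Var}_{\mu_n}f\gtrsim V_0$.

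Each derivative $\partial_{u_i}f$ is bounded, and vanishes on a grid box unless that box has a non-open edge in direction $i$. On such a box, either $R_i\gtrsim\theta$ or $\tilde F\gtrsim t$. By (4),
$$Z_n\int|\nabla f|^2d\mu_n\lesssim N_0\big(\theta^{-1}+n^Ce^{-(\log n)^2/C}\big)\lessapprox\theta^{-1}.$$
Hence $P_n\gtrapprox V_0\theta$. ∎

*Proof of Proposition 5.* The preparation theorem [14] partitions the domain of $\Psi$ into finitely many definable cells, on each of which
$$\Psi(\epsilon,\lambda)\asymp h(\lambda)\,|\epsilon-\vartheta(\lambda)|^r,$$
with $h,\vartheta$ definable and $r$ rational. One cell contains a region $\{\lambda\ge\lambda_0,\ 0<\epsilon\le\lambda^{-K}\}$. After increasing $\lambda_0$ and $K$, either $\vartheta=0$ throughout this region or $\epsilon\le|\vartheta|/2$ throughout. In both cases
$$\Psi(\epsilon,\lambda)\asymp\epsilon^{-\beta}\lambda^{\beta'}$$
on the region, for some rational $\beta,\beta'$.

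Lemma 4(c) and Lemma 8 with $\lambda=\lambda_0$ give $P_n\lessapprox n^\beta$. The second part of Lemma 8 gives $P_n\gtrapprox n^\beta$. Since $\Psi\ge\epsilon^{2/L}$, we have $\beta\ge-2/L$.

Finally, let $G\asymp F$. A sublevel bound for $F$ becomes one for $G$ after multiplying $\epsilon$ by a constant. Lemma 4(c) therefore gives $\beta(G)\le\beta(F)$, and symmetry gives equality. ∎

## 4 The Gap between $1/2$ and $2/3$

**Lemma 9.** *Let $F$ be admissible. If $F\asymp\sum_iz_i^{L_i}$ in some smooth coordinates near $0$, with even integers $L_i$, then $L=\max_iL_i$ and $P_n\lesssim n^{-2/L}$.*

*Proof.* The value of $L$ is clear. The box $\{|z_i|\le C\epsilon^{1/L_i}\text{ for all }i\}$ contains $\{F\le\epsilon\}$, and $F=O(\epsilon)$ on it. Its Poincaré constant is $O(\epsilon^{2/L})$, so Lemma 4(c) applies. ∎

*Proof of Theorem 1, parts 1, 2 and 4.* If the machine is not critical, then $F\asymp|x-x^*|^2$. Lemmas 9, 4(b) and 3 give $\tau_n=O(\log n)$.

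Suppose it is critical. The splitting lemma (the Morse lemma with parameters) gives analytic coordinates in which
$$F=|y|^2+F_0(z),\qquad F_0(z)=O(|z|^3),$$
where the dimension of $z$ is that of $\ker\nabla^2F(x^*)$. Since $F_0\ge0$, its cubic part vanishes and its quartic part is nonnegative.

If the quartic part is positive away from $0$, Lemma 9 applies with $L=4$, and (3) gives $(\kappa,\alpha)=(2,1/2)$. Otherwise it vanishes on a line. The restriction of $F_0$ to that line is nonnegative, so its term of degree five vanishes too. Hence $L\ge6$, and (3) gives the second alternative in (1).

Now let the entries of $W$ have one sign. Join two visible types when both have nonzero weight to a common hidden type. Then $F$ is a sum of functions of disjoint groups of variables, one group for each connected component of this graph. The corresponding blocks of $m'(x^*)$ are nonnegative, and each is irreducible or of size one. By Proposition 2 and the Perron–Frobenius theorem, the Hessian of each summand has a kernel of dimension at most one. Applying the splitting lemma to each summand puts $F$ in the form required by Lemma 9. So $L$ is even and $\alpha=1-2/L$. ∎

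**Remark.** In the model of [11] at $c=c_\star$, we have $F''(x)=1/(x(1-x))-c^2\sigma'(cx)$. The calculation in Appendix B.2 of [11] shows that this is positive except for one zero, of order exactly two. Hence $L=4$ and $\tau_n\approx n^{1/2}$, so that model realizes the isolated pair in (1).

## 5 Attaining Every Permitted Pair

### 5.1 Prescribing the free energy

**Proposition 10.** *Let $G$ be a polynomial on $\mathbb R^d$ that vanishes at $0$ and is positive elsewhere. Suppose that $\sum_i\gamma_iz_i\partial_iG\ge G$ for some $\gamma_i>0$. Then there is a block RBM with $p=(1,\dots,1)$ whose dynamic system has the unique fixed point $x^*=(\frac12,\dots,\frac12)$, and whose free energy satisfies $F(x^*+z)\asymp G(z)$.*

*Proof.* Choose an even $k$ with $G\gtrsim|z|^k$ on $[-\frac12,\frac12]^d$. Split the series
$$I(\tfrac12+s)=-\log2+\sum_{l\ge1}\frac{(2s)^{2l}}{2l(2l-1)}$$
into its part $I_k$ of degree at most $k$ and a remainder $\rho$. Then $I_k''\ge4$, $0\le\rho(s)\lesssim s^k$ and $s\rho'(s)\ge0$. Our target for $S$ is
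$$S^*(z)=\sum_iI_k(z_i)-\delta G(z),$$
with $\delta>0$ small.

Powers of linear forms span the polynomials, so $G=\sum_lg_l(e_l\cdot z)$ for finitely many vectors $e_l$ and univariate polynomials $g_l$. Thus
$$S^*=\sum_i[I_k(z_i)-z_i^2]+\Big[|z|^2-\eta\sum_l(e_l\cdot z)^2\Big]+\sum_l\big[\eta(e_l\cdot z)^2-\delta g_l(e_l\cdot z)\big].$$
For small $\eta>0$, the middle bracket is a sum of squares of linear forms. Fix such an $\eta$ and then take $\delta$ small. Now $S^*$ is a finite sum of terms $\phi(e\cdot z)$, where $\phi$ is a polynomial with $\phi''>0$ on a compact interval containing the range of $e\cdot z$.

Let $\mathcal C$ be the convex cone generated by affine functions and the functions $\log(1+e^{b+ws})$. Each such $\phi$ is a $C^k$ limit of members of $\mathcal C$. To see this, extend $\phi''$ from the interval to a smooth nonnegative function of compact support. Convolve it with the approximate identity $w\sigma'(ws)$, where $w\to\infty$. Then replace the convolution by a Riemann sum and integrate twice.

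The approximation can also match the derivatives of $\phi$ at $0$ exactly up to order $k-1$. Choose polynomials near $\phi$ whose $(k-1)$-jets are the vertices of a simplex containing the jet of $\phi$ in its interior. Approximate each of them closely by a member of $\mathcal C$, and take the appropriate convex combination.

Summing these approximations, we obtain for any $\eta'>0$ a block RBM whose function $S$ satisfies, up to an additive constant,
$$|S-S^*|+|z|\,|\nabla(S-S^*)|\le\eta'|z|^k.$$
Its free energy is $F=\delta G+\sum_i\rho(z_i)+(S^*-S)$. For small $\eta'$ we get $F\asymp G$ and $\sum_i\gamma_iz_i\partial_iF\ge\delta G/2$ on the open cube. So $z=0$ is the only critical point of $F$, and by (2) it is the only fixed point of $m$. ∎

Such a $G$ is admissible on any box around $0$, with $w_0=(\gamma_iz_i)_i$. By Proposition 5 and (3), it remains to find polynomials with prescribed $L$ and $\beta$.

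### 5.2 Tools for the examples

For $k\ge2$, $x\in\mathbb R$ and $z\in\mathbb R^{k-1}$, set $z_0=x$ and $z_k=0$, and define the quartic form
$$H_k(x,z)=\sum_{0\le i<l\le k-1}(z_iz_{l+1}-z_{i+1}z_l)^2.$$
It vanishes only when $z=0$, as one sees from the equations $z_l^2=z_{l-1}z_{l+1}$ by descending induction on $l$.

For $x\ne0$, substitute $z_1=xs$ and $z_l=x(s^l+\zeta_l)$ for $2\le l<k$. The Jacobian is $|x|^{k-1}$, and for bounded $(s,\zeta)$,
$$H_k\asymp x^4\big(s^{2k}+|\zeta|^2\big).\tag{6}$$
To check this, put $\zeta_1=0$ and $\zeta_k=-s^k$. The terms with $i=0$ are $x^4(\zeta_{l+1}-s\zeta_l)^2$, which gives the lower bound. Every term is $O(x^4(\zeta_2^2+\dots+\zeta_k^2))$, which gives the upper bound.

Both examples below satisfy
$$G\ge|\mathbf z|^4/C-Cx^4,\tag{7}$$
where $\mathbf z$ is the vector of all variables, and $G=O(|\mathbf z|^4)$ near $0$. Put
$$\delta=\delta(r)=C_1\sqrt\epsilon/r^2,\qquad r_1=C_2\epsilon^{1/4},$$
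where $C_1$ is large and $C_2$ is so large that $\delta(r_1)\le1/2$. By (7), the part of $\{G\le\epsilon\}$ with $|x|\le r_1$ lies in a ball $B_0$ of radius $O(\epsilon^{1/4})$. On the remaining part $|\mathbf z|\lesssim|x|$, so (6) applies.

We will cover this remaining part by *strings* of sets $B_r$, indexed by $r=r_1,2r_1,4r_1,\dots$ up to some value below $1$.

**Lemma 11.** *Suppose that $B_0$ and boundedly many strings cover $\{G\le\epsilon\}$ and lie in $\{G\le C\epsilon\}$. Suppose each $B_r$ has Poincaré constant $O(r^2)$ for Lebesgue measure. Suppose also that consecutive members of $B_0,B_{r_1},B_{2r_1},\dots$ overlap in a fixed fraction of the volume of each. Then $G$ has a sublevel bound*
$$\Pi(\epsilon)\lessapprox\max_{r'\le r}\ r'^2\,|B_r|/|B_{r'}|,$$
*where the maximum is over pairs in the same string.*

*Proof.* Let $\mathcal E=\int_{G\le C\epsilon}|\nabla f|^2$. The averages of $f$ over $B_{r'}$ and over its predecessor differ by $O\big((r'^2\mathcal E/|B_{r'}|)^{1/2}\big)$, by comparison with the average over their overlap. Sum these differences to compare the average over $B_r$ with the average over $B_0$, and then use the Poincaré inequality on each set. There are $O(\log(1/\epsilon))$ sets in all. ∎

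In both examples, $B_r$ is the image of a fixed cube, or of a fixed product of a connected sphere and a cube. The parametrization is injective and $O(r)$-Lipschitz, and its Jacobian varies by a bounded factor. This gives the Poincaré constant $O(r^2)$.

The overlap condition holds because $B_r$ spans $r\le|x|\le4r$ and its transverse widths change by bounded factors when $r$ doubles. We enlarge $B_0$ to contain the first set of each string.

### 5.3 A bottleneck with any rational exponent

**Lemma 12.** *For every rational $\alpha\ge2/3$, some polynomial $G_1$ as in Proposition 10 has $L=6$ and $\beta(G_1)=\alpha-1$.*

*Proof.* Let $\Delta=12\alpha-6\ge2$. Choose integers $k\ge2$ and $j\ge0$ with $\Delta+2j/k\in\mathbb Z$. Then
$$\ell=\Delta+1+j(k-3+2/k)$$
is an integer, and $\ell\ge3$. For $\mathbf z=(x,y,z^{(1)},\dots,z^{(j)})\in\mathbb R^d$ with $y\in\mathbb R^\ell$, define
$$G_1=(|y|^2-x^2)^2+\sum_{i=1}^jH_k(x,z^{(i)})+|\mathbf z|^6.$$
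Euler's identity gives the hypothesis of Proposition 10. The quartic part vanishes exactly on the double cone $\{|y|=|x|,\ z^{(i)}=0\}$. This gives (7) and $L=6$.

Use two strings, one for each sign of $x$, with $r\le\epsilon^{1/6}$:
$$B_r=\big\{r\le\pm x\le4r,\ \ \big||y/x|-1\big|\le\delta,\ \ |s^{(i)}|\le\delta^{1/k},\ \ |\zeta^{(i)}|_\infty\le\delta\text{ for all }i\big\}.$$
By (6), they satisfy the covering and containment conditions of Lemma 11. Since $d=1+\ell+j(k-1)$, the choice of $\ell$ gives
$$|B_r|\asymp r^d\,\delta^{1+j(k-2+1/k)}\asymp r_1^d\,(r/r_1)^\Delta.$$
As $\Delta\ge2$, Lemma 11 yields
$$\Pi(\epsilon)\lessapprox r_1^2(\epsilon^{1/6}/r_1)^\Delta\asymp\epsilon^{1-\alpha}.$$
By Lemma 4(c), $\beta(G_1)\le\alpha-1$.

For the reverse bound, take $\epsilon=1/n$ and $f=\max\{-1,\min\{1,x/r_1\}\}$. Its gradient is supported on $\{|x|\le r_1\}$, so (7) gives $\int|\nabla f|^2e^{-nG_1}\lesssim r_1^{d-2}$. It equals $1$ on one string and $-1$ on the other, so
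$$Z_n\operatorname{Var}_{\mu_n}f\gtrsim r_1^d(\epsilon^{1/6}/r_1)^\Delta.$$
Hence $P_n\gtrsim n^{\alpha-1}$. ∎

With $j=0$, this construction gives $\kappa=4$ and $\alpha=(d+4)/12$ for every $d\ge4$. So five visible types suffice for $\alpha>\kappa/(\kappa+2)$.

### 5.4 Any rational growth order without a bottleneck

**Lemma 13.** *For every rational $L>6$, some polynomial $G_2$ as in Proposition 10 has growth order $L$ and $\beta(G_2)=-2/L$.*

*Proof.* Write $L=4+2k/j$ with $j$ even and $2\le j<k$, and put
$$G_2=H_k(x,z)+x^2(x^2-z_j)^2.$$
This is positive away from $0$ and satisfies (7). Each square is weighted homogeneous when $z_l$ has weight $j+l$, which gives the hypothesis of Proposition 10.

By (6), for bounded $(s,\zeta)$ and small $x$,
$$G_2\asymp x^4\big(s^{2k}+|\zeta|^2+(x-s^j)^2\big)\gtrsim|x|^L.\tag{8}$$
The last bound is attained up to a constant on the curve $x=s^j$, $\zeta=0$. Together with (7), this shows that the growth order is $L$.

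Consider a point of $\{G_2\le\epsilon\}$ with $r\le|x|\le4r$ and $r\ge r_1$. By (8), it has $|\zeta|_\infty\le\delta$ and $|x-s^j|\le\delta$. Therefore
$$\big||s|-|x|^{1/j}\big|\le\min\{\delta^{1/j},\,\delta r^{1/j-1}\}\le\varrho_r:=2\delta^{1/j}(1+r/\delta)^{1/j-1}.$$
Moreover $r\lesssim\epsilon^{1/L}$. If $x<0$, then $r\le\delta$ because $j$ is even, and so $r\lesssim\epsilon^{1/6}$.

Over these ranges of $r$, use the four strings
$$B_r=\big\{r\le\pm x\le4r,\ \ |\zeta|_\infty\le\delta,\ \ \big|s\pm|x|^{1/j}\big|\le\varrho_r\big\},$$
with the two signs chosen independently. On $B_r$ we have $|s|\lesssim(r+\delta)^{1/j}$. Hence $|s^j-|x||\lesssim\delta$ and $|s|^k\lesssim r^{k/j}+\delta\lesssim\delta$. When $x<0$ we also have $|x|\lesssim\delta$. By (8), $G_2=O(\epsilon)$ on $B_r$.

Finally, $|B_r|\asymp r^2(r\delta)^{k-2}\varrho_r$, and both $r\delta$ and $\varrho_r$ decrease as $r$ grows. Lemma 11 gives $\Pi(\epsilon)\lessapprox\epsilon^{2/L}$, and Lemma 4 completes the proof. ∎

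*Proof of Theorem 1, part 3.* For $(2,1/2)$, apply Proposition 10 to $G(z)=z^4$. For $\kappa=4$, apply it to $G_1$.

For $\kappa>4$, take $L=\kappa+2$ and apply it to the sum $G_1+G_2$ in disjoint variables. This sum has growth order $L$. Its Gibbs measure is a product, so its Poincaré constant is the larger of the two. Thus
$$\beta(G_1+G_2)=\max\{\alpha-1,\,-2/L\}=\alpha-1,$$
and (3) gives the pair $(\kappa,\alpha)$. ∎

## 6 Conclusion

When the dynamic system has a unique fixed point, the sampler mixes in polynomial time, and the deterministic rate bounds the exponent from below. The bound is exact when $\kappa=2$ or the weights have one sign. For $\kappa\ge4$ and general weights, it is the only relation between the two exponents.

Several questions remain. We have not identified the logarithmic factors. One neutral direction never produces a polynomial bottleneck and five can, so it would be interesting to know the smallest number that does. We also make no claim about machines with several fixed points, since Lemma 4 relies on the absence of other critical points of $F$.

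## A Properties of the Dynamic System

### A.1 A vector field of bounded divergence

**Lemma 14.** *For admissible $F$, there is a smooth vector field $w$ on $D\setminus\{0\}$, nowhere pointing inward on $\partial D$, with*
$$w\cdot\nabla F\gtrsim F,\qquad|w|\lesssim|x|,\qquad|\operatorname{div}w|\lesssim1.$$

*Proof.* Apply Hironaka's resolution theorem [21, Chapter 2] to $|x|^2F$. It gives a proper analytic map $\varpi$ from a manifold onto a neighborhood of $0$, which is an isomorphism away from $\varpi^{-1}(0)$. In suitable coordinates $y$ centered at any point of $\varpi^{-1}(0)$, both $(|x|^2F)\circ\varpi$ and the Jacobian determinant $\mathcal J$ are monomials times nonvanishing analytic functions. By unique factorization, so are $F\circ\varpi$ and $|\varpi|^2$.

In a small such chart, let $\mathsf e=\sum_iy_i\partial_{y_i}$. This field has three properties.

- The monomial of $F\circ\varpi$ has degree at least two, so $\mathsf e\log(F\circ\varpi)\ge1$.
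- Its divergence with respect to $|\mathcal J|dy$ is $d+\mathsf e\log|\mathcal J|$, which is bounded.
- We have $|\varpi|\asymp|y^\gamma|$ for some multi-index $\gamma$. Each component of $\varpi$ is therefore divisible by $y^\gamma$, and $|\mathsf e\varpi|\lesssim|\varpi|$.

These properties survive gluing by a finite smooth partition of unity near the compact set $\varpi^{-1}(0)$. Push the glued field forward by $\varpi$, and use a cutoff to interpolate between it and $w_0$ away from $0$. ∎

### A.2 Proof of Proposition 2

By (2), the strong convexity of $E$ and the convexity of $S$,
$$F(x)-F(m(x))\ge E(x)-E(m(x))-\nabla E(m(x))\cdot(x-m(x))\gtrsim|x-m(x)|^2.\tag{9}$$
So every minimizer of $F$ on $\mathcal X$ is a fixed point, and $x^*$ is the unique minimizer.

Also $\nabla F(x)=\nabla E(x)-\nabla E(m(x))$. On $D$ this gives $|\nabla F|\asymp|x-m(x)|$ and $(x-m(x))\cdot\nabla F\gtrsim|x-m(x)|^2$. Since $m$ maps into the interior of $D$, the field $w_0=x-m(x)$ shows that $F$ is admissible.

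Differentiating (2) at $x^*$ gives $m'=(\nabla^2E)^{-1}\nabla^2S$, and hence $\nabla^2F=\nabla^2E\,(\mathrm{Id}-m')$. Since $0\preceq\nabla^2S\preceq\nabla^2E$ at $x^*$, the claims about eigenvalues follow.

Let $L>2$. The upper bound on $\hat\tau$ is Łojasiewicz's classical argument. Lemma 14 gives $F\lesssim|x-x^*||\nabla F|\lesssim F^{1/L}|\nabla F|$ on $D$. By (9), the values $F_t=F(m^t(x))$ satisfy
$$F_t-F_{t+1}\gtrsim F_t^{2-2/L},\qquad t\ge1.$$
So $F_t^{-(1-2/L)}$ increases by at least a constant at each step. Therefore $|m^t(x)-x^*|\lesssim F_t^{1/L}\lesssim t^{-1/(L-2)}$.

For the lower bound, start at a point with $|x-x^*|=2\epsilon$ and $F(x)\lesssim\epsilon^L$. By (9) and the Cauchy–Schwarz inequality, the orbit travels a distance $O(\sqrt{t\epsilon^L})$ in $t$ steps. It must travel at least $\epsilon$, so $\hat\tau(\epsilon)\gtrsim\epsilon^{2-L}$. ∎

## B Technical Proofs

### B.1 Proof of Lemma 3

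*Truncation.* By Hoeffding's inequality and the choice of $D$, the conditional probability of $X\notin D$ given any value of $Y$ is at most $e^{-n/C}$. Let $\tilde\pi$ be the stationary law of $(X,Y)$ conditioned on $X\in D$. Its Gibbs chain differs from the original one by at most $e^{-n/C}$ in total variation per step, and so do the stationary laws. These errors are negligible over polynomially many steps, so we work with $\tilde\pi$.

For real $x\in D$, let $\nu_x$ be the law of $Y$ under which the $nY_j$ are independent with distribution $\mathsf{Bin}(\lceil nq_j\rceil,\sigma((b+W^\top x)_j))$. Partition $D$ into boxes with sides $\asymp1/n$, each containing one point $\bar x$ of $n^{-1}\mathbb Z^d$. Put $\hat\pi(dx,y)=\mu_n(dx)\nu_x(y)$. For $x$ in the box of $\bar x$, direct comparison and Stirling's formula give
$$\nu_x(y)\asymp\nu_{\bar x}(y),\qquad\hat\pi(dx,y)\asymp n^d\,\tilde\pi(\bar x,y)\,dx.\tag{10}$$
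We use repeatedly that comparable measures give comparable variances and entropies.

*Upper bound.* Let $f$ be the density of the current law of $Y$ with respect to its stationary law, and let $g(x)=\nu_x(f)$. On lattice points, $g$ is the corresponding density of the next $X$.

We have $\nabla g=nW\operatorname{Cov}_{\nu_x}(f,Y)$. Under $\nu_x$, the vector $Y$ is sub-Gaussian with variance proxy $O(1/n)$. The variational formula for entropy therefore gives $|\operatorname{Cov}_{\nu_x}(f,Y)|^2\lesssim g\operatorname{Ent}_{\nu_x}f/n$. Hence $|\nabla g|^2/g\lesssim n\operatorname{Ent}_{\nu_x}f$.

By (10), the chain rule for entropy and the log-Sobolev inequality,
$$\operatorname{Ent}_{\tilde\pi}f\lesssim\operatorname{Ent}_{\mu_n}g+\int\operatorname{Ent}_{\nu_x}f\,d\mu_n\lesssim(1+n\Lambda_n)\,\mathbb E_{\tilde\pi}\operatorname{Ent}_{\nu_X}f.$$
The last expectation equals $\operatorname{Ent}_{\tilde\pi}f-\operatorname{Ent}_{\tilde\pi}g$. So each update of $X$ contracts relative entropy by a factor $1-1/(C(1+n\Lambda_n))$, while updates of $Y$ do not increase it. The first $Y$ has relative entropy $O(n)$, and Pinsker's inequality gives the bound.

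*Lower bound.* Under $\hat\pi$, the conditional density of $X$ given $Y=y$ is proportional to
$$e^{-nE(x)+n(a+Wy)\cdot x}\prod_j\big(1+e^{(b+W^\top x)_j}\big)^{nq_j-\lceil nq_j\rceil}.$$
This is $(n/C)$-strongly log-concave on the convex set $D$, so its Poincaré constant is $O(1/n)$.

Given a Lipschitz $f$ on $D$, let $\bar f$ be its average over each small box. By (10) and Jensen's inequality, the Dirichlet form of the truncated chain at $\bar f$ satisfies
$$\min_h\mathbb E_{\tilde\pi}(\bar f(X)-h(Y))^2\lesssim\min_h\mathbb E_{\hat\pi}(f(X)-h(Y))^2\lesssim n^{-1}\int|\nabla f|^2d\mu_n.$$
The Poincaré inequality on the small boxes gives
$$\operatorname{Var}_{\mu_n}f\lesssim\operatorname{Var}_{\tilde\pi}\bar f+n^{-2}\int|\nabla f|^2d\mu_n.$$
So the spectral gap $\gamma_n\le1$ of this reversible chain satisfies $nP_n\lesssim1/\gamma_n$. Its worst-case distance from stationarity at time $t$ is at least $(1-\gamma_n)^t/2$ [13, Chapter 12], which is at least $3/8$ for $t\le1/(4\gamma_n)$. Hence $\tau_n\gtrsim nP_n$. ∎

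### B.2 Proof of Lemma 4

(a) Choose $x_n$ with $|x_n|=n^{-1/L}$ and $F(x_n)\lesssim1/n$. The balls of radius $1/n$ around $0$ and $x_n$ each have $\mu_n$-mass $\gtrsim n^{-d}$. A Poincaré inequality implies that $1$-Lipschitz functions have exponential tails on the scale $\sqrt{P_n}$ [1, Section 4.4]. Hence $n^{-1/L}\lesssim\sqrt{P_n}\log n$.

For the other two parts, write $\mathcal D=\int|\nabla f|^2d\mu_n$. Apply the divergence theorem to $f^2e^{-nF}w$, with $w$ from Lemma 14. The term on $\partial D$ is nonnegative, and the term on a small sphere around $0$ tends to zero. Thus
$$\int f^2(n\,w\cdot\nabla F-\operatorname{div}w)\,d\mu_n\le2\int|f||\nabla f||w|\,d\mu_n.$$
Since $|w|\lesssim F^{1/L}\le n^{-1/L}(1+nF)^{1/2}$, Young's inequality gives
$$\int nFf^2d\mu_n\le C\int f^2d\mu_n+Cn^{-2/L}\mathcal D.\tag{11}$$

(c) Let $C_0=2C$, with $C$ from (11). Then (11) implies
$$\int f^2d\mu_n\le2\int_{F\le C_0/n}f^2d\mu_n+n^{-2/L}\mathcal D.$$
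Apply this to $f-\gamma$ and use the sublevel bound, noting that $e^{-nF}\asymp1$ wherever $F=O(1/n)$.

(b) Normalize $\int f^2d\mu_n=1$. Put $\psi=fe^{-nF/2}Z_n^{-1/2}$ and $U=1+n^{-2/L}\mathcal D$. Since $|\nabla F|^2\lesssim F$, inequality (11) gives $\int_D|\nabla\psi|^2dx\lesssim nU$. The Gagliardo–Nirenberg and Jensen inequalities on $D$ give
$$\int_D\psi^2\log\psi^2\,dx\le C+\frac d2\log\Big(1+\int_D|\nabla\psi|^2dx\Big).$$
Therefore
$$\operatorname{Ent}_{\mu_n}f^2=\int_D\psi^2\log\psi^2\,dx+\int nFf^2d\mu_n+\log Z_n\le CU+\log(n^{d/2}Z_n).$$
The last term is at most $C\log n$, and at most $C$ if $L=2$. Rothaus' lemma [1, Section 5.1] states that $\operatorname{Ent}f^2\le\operatorname{Ent}(f-\mu_nf)^2+2\operatorname{Var}f$. Applying the preceding bound to $f-\mu_nf$ proves (b). ∎

### B.3 Proof of Lemma 6

We use two results of Valette [19]; see also [20, Theorem 2.1.2, Lemma 2.1.5 and Proposition 2.2.1].

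- **(V1)** A nonnegative definable function on $\mathbb R^d$ is, on each piece of a finite partition, either zero or comparable to a product of rational powers of distances to definable sets. Replacing these sets by their boundaries, we may take them to be closed with empty interior.
- **(V2)** A definable set with empty interior can be mapped, by a definable bi-Lipschitz homeomorphism of $\mathbb R^d$, into the union of the graphs of finitely many definable Lipschitz functions $\xi_0\le\dots\le\xi_k$ on $\mathbb R^{d-1}$.

The induction on $d$ below follows the scheme of [20, Section 2]. The case $d=0$ is trivial.

*Preparation.* Let $\mathcal A$ be the finite family of nonempty sets given by (V1) for the members of $\mathcal G$. All assertions of the lemma are invariant under a definable bi-Lipschitz change of variables. By (V2), we may therefore assume that $\bigcup\mathcal A$ lies in the graphs of $\xi_0\le\dots\le\xi_k$. After adding two constant functions and reordering by minima and maxima, we may also assume that $B$ lies between the lowest and highest graphs.

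For $A\in\mathcal A$ let $A_l=\{x:(x,\xi_l(x))\in A\}$. Since the $\xi_l$ are Lipschitz,
$$\operatorname{dist}((x,y),A)\asymp\min_{l:\,A_l\ne\emptyset}\big(|y-\xi_l(x)|+\operatorname{dist}(x,A_l)\big).\tag{12}$$
Apply the induction hypothesis to the projection of $B$, the functions $\operatorname{dist}(\cdot,A_l)$ with $A_l\neq\emptyset$, and the differences $\xi_j-\xi_l$ with $l\le j$. This gives $T'$, $\Phi'$ and $r_1,\dots,r_{d-1}$.

*Construction.* For $s=j+t$ with $0\le j<k$ and $0\le t\le1$, put
$$\Gamma(x,s)=(1-t)\xi_j(x)+t\xi_{j+1}(x)+\epsilon s+\epsilon^2\int_0^s\omega^{-2}.$$
The last two terms are nonnegative, of size $O(\epsilon)$, and semialgebraic in $(\epsilon,s)$. On $T=T'\times[0,k]$, with $x=\Phi'(v')$, define
$$\Phi(v',s)=(x,\Gamma(x,s)),\qquad r_d=\omega(s)\big[\epsilon+\xi_{j+1}(x)-\xi_j(x)\big]+\epsilon^2/\omega(s).$$
At integer $s$ we fix one of the possible values of $j$.

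The function $\Gamma$ is uniformly Lipschitz in $x$. It also satisfies $\partial_s\Gamma\ge\epsilon$ and $\partial_{u_d}\Gamma=r_d$. So $\Phi$ is a bi-Lipschitz embedding satisfying (a), and its image is uniformly bounded and contains $B$. Property (c) holds for $i<d$ by induction, and for $i=d$ because the $\xi_j$ are Lipschitz.

*Slow variation of $r_d$.* On a band $j\le s\le j+1$, the functions $\omega(s)$, $\epsilon+t$ and $\epsilon+1-t$ are slowly varying, since their logarithmic derivatives in $u_d$ are bounded by $1$. So $r_d$ is slowly varying on each band. Within bounded $u_d$-distance of an integer value of $s$, we have $\omega\asymp\epsilon$ and $r_d\asymp\epsilon$. Hence $r_d$ is slowly varying on all of $T$.

*Slow variation of distances.* On the band $j\le s\le j+1$, for $l\le j$,
$$\epsilon+|\Gamma-\xi_l|\asymp[\epsilon+\xi_j-\xi_l]+(\epsilon+t)[\epsilon+\xi_{j+1}-\xi_j].$$
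A symmetric formula with $1-t$ holds for $l>j$. So $\epsilon+|\Gamma-\xi_l|$ is slowly varying on each band, and by continuity on $T$. By (12), so is $\epsilon+\operatorname{dist}(\Phi,A)$ for each $A\in\mathcal A$.

*Slow variation of $\epsilon+g\circ\Phi$.* Every point $z$ can be moved vertically by at most $\epsilon$ to a point $z'$ at distance $\gtrsim\epsilon$ from all the graphs. Then
$$\operatorname{dist}(z',A)\asymp\epsilon+\operatorname{dist}(z,A),\qquad\epsilon+g(z')\asymp\epsilon+g(z),$$
the latter because $g$ is Lipschitz. By (V1), at each point of $T$ the function $\epsilon+g\circ\Phi$ is comparable to one of finitely many slowly varying functions. These are $\epsilon$ itself and functions of the form $\epsilon+\prod_A(\epsilon+\operatorname{dist}(\Phi,A))^{\gamma_A}$.

On a unit cube in the $u$ coordinates, the range of $\log(\epsilon+g\circ\Phi)$ is therefore covered by boundedly many intervals of bounded length. By continuity this range is itself an interval, so it has bounded length. This proves (b). ∎
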